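# Age-Optimal Selection of $k$ out of $n$ Realizations for Encoding with Real Codeword Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent and identically distributed status updates with $n$ possible values reach a bufferless transmitter as a Poisson process of rate $\lambda$. The transmitter encodes exactly $k$ of the values, $2\le k<n$, with real codeword lengths, and drops the others. Bastopcu, Buyukates and Ulukus found the age-optimal lengths for the $k$ most probable values and left open which of the $\binom nk$ selections is best. We reduce this problem, for every pmf and every $\lambda$, to $n-1$ explicit candidates. Up to ties, an optimal selection is either a *head–tail* set, made of the $j\ge1$ most probable and the $k-j$ least probable values, or an *exceptional* set, made of the most probable value, one intermediate value and the $k-2$ least probable values. Head–tail sets suffice if $k\le1000$, if $\lambda\le1$ per bit time, or if the minimum age is at least $2/\ln2$ bit times. They do not suffice in general: for all sufficiently large $k$, each of the $n-1$ candidates is the unique optimum for some pmf and arrival rate. When the unselected values are reported by an empty symbol, no exceptional sets are needed, although $j=0$ must be included among the candidates if that symbol resets the age.

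## I. Introduction

The age of information at a receiver is the time elapsed since its newest update was generated [1]. When updates are compressed and sent over a noiseless link, the service time of an update is the length of its codeword. The age then depends both on the code and on which updates are sent.

In this work, we study the selective encoding model of Bastopcu, Buyukates and Ulukus [2]; see also [3], [4]. A source takes $n$ values, and the transmitter encodes only $k$ of them. Reference [2] derives the average age and the optimal real codeword lengths for the *highest $k$* policy, which encodes the $k$ most probable values. It also observes that another selection of the same size can do better. In its six examples with $n=10$ and $k=5$, the best selections are $\{1,2,3,4,5\}$, $\{1,2,8,9,10\}$ and $\{1,7,8,9,10\}$. The analysis of the best selection is left open in [2, Section VIII].

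Among related works, [5] designs age-optimal codes when a fresh symbol is always available, and [6], [7] design timely codes for systems with a queue. The later papers [8], [9] adapt selective encoding to importance-based objectives. For example, [8] prescribes the $k$ least probable values and optimizes their lengths. To our knowledge, the best of the $\binom nk$ selections has not been characterized.

We optimize the selection and the real codeword lengths jointly for each fixed $k$. Theorem 1 shows that $n-1$ candidate selections suffice, so the joint optimum is found by solving $n-1$ convex problems. The resulting age can be smaller than the highest $k$ age by an arbitrarily large factor. The same theorem shows that the head–tail pattern in the examples of [2] holds for every source and arrival rate when $k\le1000$. Theorem 4 shows that this pattern fails for some sources once $k$ is large enough, and that no candidate can then be removed from the list.

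Next, we consider the two empty symbol policies of [2]. Theorems 2 and 3 reduce their selection problems to $k$ and $k+1$ candidates. We also show that the length optimization with a non-resetting empty symbol, treated as non-convex in [2], is convex.

Our proofs use the optimality equations of [2] and the parametric approach to fractional programs of [10]. Optimal sets of consecutive indices are familiar from partitioning problems with concave costs [11]. The optimized age need not be quasi-concave even in the rate of a single value, and our main task is to locate its local minima. Our exceptional sources use many rare values to inflate the second moment of the length, a device that appears in [5, Example II.5].

## II. System Model and Problem Formulation

Updates arrive as a Poisson process of rate $\lambda>0$. Their values are independent, with pmf $p_1\ge\dots\ge p_n>0$. The link carries one bit per unit time, and an update that finds it busy is lost. A *selection* is a set $S\subset\{1,\dots,n\}$ of size $k$, and $q=\sum_{j\in S}p_j$. Throughout, $2\le k<n$. As in [2], codeword lengths are real numbers subject to the Kraft inequality.

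### A. Selective Encoding

Values outside $S$ are dropped. By [2, Theorem 1], the long term average age is
$$
\Delta=\frac{\mathbb E[L^2]+2\mathbb E[W]\mathbb E[L]+\mathbb E[W^2]}{2(\mathbb E[L]+\mathbb E[W])}+\mathbb E[L], \tag{1}
$$
where $L=\ell_j$ with probability $p_j/q$ for $j\in S$, and the waiting time $W$ is exponential with rate $\lambda q$.

### B. Selective Encoding with an Empty Symbol

All values outside $S$ share one further codeword, of length $\ell_0$. If this empty symbol does not reset the age, then by [2, Theorem 3], (1) holds with the same $L$ and
$$
\mathbb E[W]=\frac1{\lambda q}+\frac{1-q}{q}\,\ell_0,\qquad
\mathbb E[W^2]=2\,\mathbb E[W]^2+\frac{1-q}{q}\,\ell_0^2. \tag{2}
$$
If it resets the age, then by [2, Theorem 4], (1) holds with $W$ exponential with rate $\lambda$. In this case $L=\ell_j$ with probability $p_j$ for $j\in S$, and $L=\ell_0$ with probability $1-q$.

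These formulas are stated in [2] for $S=\{1,\dots,k\}$. Their derivations do not use the order of the probabilities.

### C. Problem Formulation

For each policy, let $\Delta(S)$ be the minimum age over the lengths, and let $\Delta^*=\min_{|S|=k}\Delta(S)$. Define the head–tail and the exceptional selections by
$$
\begin{aligned}
H_j&=\{1,\dots,j\}\cup\{n-k+j+1,\dots,n\}, && 0\le j\le k,\\
G_i&=\{1,i\}\cup\{n-k+3,\dots,n\}, && 3\le i\le n-k+1.
\end{aligned}
$$
The highest $k$ selection is $H_k$. "Up to ties" means after a relabeling of equally probable values.

Call $i\in S$ *interior* if $p_{i'}>p_i>p_{i''}$ for some $i',i''\notin S$. If $S$ has no interior element, then its complement is an interval up to ties, so $S=H_j$ for some $j$. If $S$ also contains a value of probability $p_1$, we can take $j\ge1$.

## III. Average Age Analysis

In this section, we find how the optimized age responds to a change in the arrival rate of one value. We multiply all lengths and times by $\ln2$. Value $j$ then has rate $r_j=\lambda p_j/\ln2$, and a *code* is a real vector $\ell$ with $\sum_je^{-\ell_j}\le1$.

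For a vector $r$ of $k$ positive rates and a number $\sigma\ge0$, put
$$
R=\sum_jr_j,\qquad D=1+\sum_jr_j\ell_j,\qquad B=\sum_jr_j\ell_j^2,
$$
$$
J_\sigma(r,\ell)=\frac DR+\frac{B+\sigma}{2D},\qquad F_\sigma(r)=\min_{\text{codes }\ell}J_\sigma(r,\ell). \tag{3}
$$
We write $F=F_0$. For the policy of Section II-A, (1) gives $\Delta(S)=F((r_j)_{j\in S})/\ln2$. The parameter $\sigma$ is used only in the proofs.

We number the coordinates so that $r_1$ is a largest one. At the optimal code, we use the notation
$$
\theta=F_\sigma(r),\quad a=\frac1R,\quad \pi_j=\frac{r_j}R,\quad m=\sum_j\pi_j\ell_j,\quad z=\frac DR=m+a,
$$
$$
c=2z-\theta,\quad w_j=e^{-\ell_j},\quad u_j=\ell_j+c,\quad b=\sum_j\pi_ju_j=m+c,
$$
and
$$
\psi(x)=\tfrac12x^2+cx-z^2=x\left(\tfrac32x-\theta\right)-(x-z)^2. \tag{4}
$$

Lemma 1 collects the basic properties of the optimum. For $\sigma=0$, (5) is the Kraft equality and the stationarity condition of [2, Section IV].

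**Lemma 1.** *The optimal code is unique, and the following hold.*

*(a) $\theta>z$ and $\theta\ge m+z/2=\frac32m+\frac12a$.*

*(b) $F_\sigma$ is continuously differentiable, and $\partial F_\sigma/\partial r_j=\psi(\ell_j)/D$.*

*(c) If $\sigma=0$, or if the optimal lengths are not all equal, then*
$$
\sum_jw_j=1,\qquad \pi_ju_j=bw_j>0\quad\text{for all }j. \tag{5}
$$
*In this case, equal rates have equal lengths, larger rates have strictly shorter lengths, and $\ell$ and $F_\sigma$ are real analytic near $r$.*

**Proof:** The set of codes is closed and convex, and $J_\sigma\ge D/R$, so a minimizer exists. In a direction $v$, with $\dot D=\sum_jr_jv_j$, the second derivative of $J_\sigma$ is
$$
\frac1D\sum_jr_j\Big(v_j-\ell_j\frac{\dot D}D\Big)^2+\frac{\sigma\dot D^2}{D^3}.
$$
If it vanishes, then $v=\ell\dot D/D$. This gives $\dot D=\dot D(D-1)/D$, so $\dot D=0$ and $v=0$. Thus the Hessian is positive definite and the minimizer is unique.

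Part (a) follows from $\theta\ge z+m^2/(2z)\ge m+z/2$. The minimizer is unique and locally bounded in $r$, so by Danskin's theorem [12] the gradient of $F_\sigma$ is that of $J_\sigma$ with the optimal code held fixed. This gives (b).

Since $\partial J_\sigma/\partial\ell_j=r_ju_j/D$, the KKT conditions read $r_ju_j=\beta w_j$ with $\beta\ge0$. If $\beta=0$, all lengths equal $-c$. For $\sigma=0$ this is impossible, because it would give $-m=c=z-m^2/(2z)>0$. Hence $\beta>0$ under either hypothesis of (c), and (5) follows. The ordering follows from $\pi_j=be^{-\ell_j}/(\ell_j+c)$. Analyticity follows from the implicit function theorem, since the KKT system has a nonsingular Jacobian. ∎

By (4) and (a), $\psi(x)<0$ for $0<x<m+a/3$. For $\sigma=0$ we have $\ell_1\le m$, so
$$
F\text{ is strictly decreasing in a largest coordinate.} \tag{6}
$$

Next, we compare the optimum with any other rate vector $r'$ and code $\ell'$. Expanding the square gives
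$$
D'\big(J_\sigma(r',\ell')-\theta\big)=\frac{(D'-zR')^2}{R'}+c+\frac\sigma2+\sum_jr_j'\psi(\ell_j'). \tag{7}
$$
At $(r,\ell)$, both the left side and the square vanish. Now let $r'$ be $r$ with $r_i$ replaced by $r_i+\rho R$, and let $\ell'=\ell+v$. The left side of (7), divided by $R$, is then
$$
\Phi=\frac{\big(\rho(\ell_i+v_i-z)+\sum_j\pi_jv_j\big)^2}{1+\rho}+\rho\,\psi(\ell_i+v_i)+\sum_j\pi_j\Big(u_jv_j+\frac{v_j^2}2\Big). \tag{8}
$$
In particular, $\Phi<0$ implies $F_\sigma(r')<\theta$.

We call $r_i$ a *local minimizer* if it locally minimizes $F_\sigma$ with the other coordinates fixed. Lemma 2 gives a necessary condition.

**Lemma 2.** *Let $r_i$ be a local minimizer. Then $\psi(\ell_i)=0$, $\ell_i\ge m+a/3$, and (5) holds. Put $h=\ell_i-z$ and $\xi=h/u_i$. Every $v$ with $v_i=-1$ and $\sum_jw_jv_j=0$ satisfies*
$$
1\le4\xi\mu+2\xi^2V,\qquad\text{where }\ \mu=\sum_j\pi_jv_j,\quad V=\sum_j(\pi_j+bw_j)v_j^2. \tag{9}
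$$

**Proof:** The first three claims follow from Lemma 1 and the sign of $\psi$ noted above. The lengths
$$
\ell_j+\epsilon v_j+\ln\sum_lw_le^{-\epsilon v_l} \tag{10}
$$
form a code, and the logarithm equals $\frac12\epsilon^2\sum_lw_lv_l^2+O(\epsilon^3)$. For this code, (8) gives
$$
\Phi=(\rho h+\epsilon\mu)^2-\rho\epsilon u_i+\tfrac12\epsilon^2V+O\big((|\rho|+|\epsilon|)^3\big). \tag{11}
$$
At a local minimizer, the quadratic form must be nonnegative. Hence $(2h\mu-u_i)^2\le4h^2(\mu^2+V/2)$, which is (9). ∎

## IV. Optimal Selection Under Selective Encoding

Theorem 1 is our main result. It concerns the policy of Section II-A.

**Theorem 1.** *For every pmf, every $\lambda>0$ and $2\le k<n$, each optimal selection is, up to ties, one of the $n-1$ sets*
$$
H_1,\dots,H_k,\qquad G_3,\dots,G_{n-k+1}.
$$
*It is one of $H_1,\dots,H_k$, up to ties, if $k\le1000$, or $\lambda\le1$, or $\Delta^*\ge2/\ln2$.*

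An interior element of an optimal selection can be exchanged for a more probable or a less probable value, and neither exchange lowers the age. This forces a local minimum of $F$ along one coordinate. The following lemma restricts where such a minimum can lie.

**Lemma 3.** *Let $\sigma\ge0$, and let $r_i$ be a local minimizer. Then*

*(a) $\theta<2$ and $R>1/\ln2$;*

*(b) exactly one other coordinate of $r$ is at least $r_i$;*

*(c) if $\sigma=0$, then $k>1000$.*

**Proof:** Write $u,w,\pi$ for $u_i,w_i,\pi_i$, and put
$$
d=\ell_i-m,\qquad\delta=d/u,\qquad\omega=w/(1-w).
$$
We have $h=d-a$, $d\ge a/3$ and $u=b+d$. Therefore
$$
0<\delta<1,\qquad-2\delta\le\xi<\delta,\qquad b=u(1-\delta),\qquad\pi=w(1-\delta).
$$
Since $\ell_1\le m$, we have $i\ne1$, $w_1\ge we^d$ and $\omega\le e^{-d}$.

The equation $\psi(\ell_i)=0$ gives $u^2=c^2+2z^2$. Thus $u\ge\sqrt2z$, and $\theta=2z-c\le\sqrt3u$ by the Cauchy–Schwarz inequality. The same equation gives $u=z^2/\ell_i+\ell_i/2\ge m+\ell_i/4$. Rewriting this bound and then using $d<u$, we get
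$$
u\ge\tfrac58(m+\ell_i)-\tfrac38d,\qquad u>\tfrac5{11}(m+\ell_i). \tag{12}
$$

*Step 1: $\omega\xi>1/5$.* In Lemma 2, take $v_j=\omega$ for all $j\ne i$. Then
$$
\mu=\omega\delta,\qquad V=\omega^2+\omega(1-\omega)(1-\delta)+\omega b.
$$
Since $V\le\omega(1+b)$, (9) gives
$$
1\le2\omega\xi(2\delta+\xi)+2\omega\xi^2b. \tag{13}
$$
If $\xi\le0$, the first term is nonpositive, and the second is at most $8\omega d\,\delta(1-\delta)\le2de^{-d}<1$. Hence $\xi>0$.

Put $y=\omega\xi$. Using $V\le\omega^2+\omega(1-\delta)(1+u)$ in (9), we find
$$
1\le4y+2y^2+2y(1-\delta)(\xi+h-2).
$$
Here $2y(1-\delta)\le2\omega\delta(1-\delta)\le e^{-d}/2$ and $\xi+h-2<d-1$. The last term is therefore at most $1/(2e^2)<0.07$. For $y\le1/5$, the right side would be below $0.95$. Thus
$$
\omega\xi>1/5. \tag{14}
$$

*Step 2: proof of (a).* Suppose that $\theta\ge2$. Then $u\ge2/\sqrt3$, and (4) gives $h^2\le\frac32\ell_i(\ell_i-\frac43)$. The AM–GM inequality for $\ell_i/2$ and $2(\ell_i-\frac43)$ yields
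$$
\xi\le\frac3{2\sqrt2}\sqrt{\ell_i\left(\ell_i-\tfrac43\right)}\le\frac{15}{8\sqrt2}\left(\ell_i-\tfrac{16}{15}\right)<\tfrac43\left(\ell_i-\tfrac{16}{15}\right).
$$
The tangent to the exponential at $1.9$, together with $e^{1.9}>20/3$, gives
$$
1/\omega=e^{\ell_i}-1\ge\tfrac{20}3(\ell_i-0.9)-1>\tfrac{20}3\left(\ell_i-\tfrac{16}{15}\right).
$$
These two bounds contradict (14), so $\theta<2$.

Next, $1/5<\omega\xi\le e^{-a}he^{-h}/u\le e^{-a}/(\sqrt2\,ea)$. Hence $ae^a<5/(\sqrt2\,e)<2\ln2$, which gives $a<\ln2$.

*Step 3: proof of (b).* We know that $r_1>r_i$. Suppose that some $j\notin\{1,i\}$ has $r_j\ge r_i$, and put $K=w_j/w\ge1$. The Kraft equality gives $e^{-m}+2e^{-\ell_i}\le1$, so $m+\ell_i\ge\ln8$. By (12), $u>0.94$, and hence
$$
eu>2.5,\qquad(e-1)u>1.6.
$$
Now $e^d\ge ed>2.5\delta$, while (14) gives $K+e^d\le1/\omega<5\delta$. Thus $K<2.5\delta<e^d$, and $u_j=u-\ln K>b$.

In Lemma 2, take $v_j=1/K$, with all coordinates other than $i$ and $j$ equal to zero. Using $\ln K\le K/e$, we obtain
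$$
0\le\mu=\frac b{u_j}\cdot\frac{w\ln K}u\le0.4\,wK,
$$
$$
V=\pi(1+u)+\frac{\pi(1+u)+\mu}K\le2\pi(1+u)+0.4\,w.
$$
We substitute these in (9), and use $1.6\delta K\le K+1.5\delta^2$ and $4\delta^2(1-\delta)u\le d$. This gives
$$
\begin{aligned}
1/w&\le1.6\delta K+0.8\delta^2+4\delta^2(1-\delta)(1+u)\\
&\le K+d+\delta^2(6.3-4\delta)\le K+d+2.5\delta.
\end{aligned}
$$
On the other hand, the Kraft equality gives $1/w\ge1+K+e^d>1+K+d+1.6\delta$. Hence $0.9\delta>1$, a contradiction.

*Step 4: proof of (c).* From $e^{-m}+e^{-\ell_i}\le1$ we have $m+\ell_i\ge\ln4$. So $u>0.63$ by (12). Also, (13) gives
$$
1\le2\omega\xi\delta(3+b). \tag{15}
$$
If $d\le0.3$, then $u>0.75$ by (12), and (15) gives $0.15<u^2/(3+u)\le2d^2e^{-d}<0.14$. Hence $d>0.3$, and $\ell_i\ge(\ln4+d)/2>0.84$.

If $c>0$, then $u>\ell_i$ and $z>\ell_i/\sqrt2$, so $\xi<0.3$. The right side of (15) is then at most $0.6\,e^{-1}(1+2.7/0.84)<1$. Hence $c\le0$.

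Now let $\sigma=0$. By (7), $ca+\sum_j\pi_j\psi(\ell_j)=0$. Since $2\psi(\ell_j)=u_j^2-u^2$, (5) gives
$$
b\sum_jw_ju_j=u^2-2ca\ge u^2,\qquad\text{so}\qquad\sum_jw_j(\ell_j-\ell_i)\ge\frac d{1-\delta}.
$$
The term $j=1$ in the last sum is at most $-w_1d$. Let $T$ be the set of the $k-2$ indices other than $1$ and $i$, and put $\tau=\sum_{j\in T}w_j$. It follows that $T$ is nonempty, and Jensen's inequality gives
$$
\tau\ln\frac{(k-2)w}\tau\ge\sum_{j\in T}w_j\ln\frac w{w_j}\ge Y,\qquad Y:=d\Big(\frac1{1-\delta}+w_1\Big). \tag{16}
$$

To bound $\tau$, apply Lemma 2 with $v_1=0$ and $v_j=w/\tau$ on $T$. By (b), $\pi_j\le w_j(1-\delta)$ on $T$. Thus $\mu\le0$ and $V\le\pi(1+u)(1+w/\tau)$. Since $\tau+w=1-w_1$ and $w\le w_1e^{-d}$, (9) gives
$$
\tau\le2\delta^2(1-\delta)(1+u)e^{-d}w_1(1-w_1).
$$
Using $\delta(1-\delta)^2\le4/27$ and $\delta(1-\delta)\le1/4$, we get
$$
\Lambda:=\frac Y\tau\ge\frac{ue^d}{1+u}\cdot\frac{27/4+4w_1}{2w_1(1-w_1)}>\frac{0.63\,e^{0.3}}{1.63}\cdot17>8.85.
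$$
The factor $17$ is valid because $34x^2-30x+27/4$ has negative discriminant.

Finally, (14) gives $\delta>e^d/5>1/4$, so $Y/w\ge d\big(\frac43(1+e^d)+e^d\big)>1.34$. By (16),
$$
k-2\ge\frac Yw\cdot\frac{e^\Lambda}\Lambda>1.34\cdot\frac{e^{8.85}}{8.85}>1000.\qquad∎
$$

Lemma 3 is local, but an exchange can move a rate past other selected rates. The next lemma controls such a move.

**Lemma 4.** *Suppose that $r_i=r_j$ for some $j\ne i$, that $\partial F/\partial r_i\le0$, and that $\theta=F(r)<2$. If $r'$ is obtained by increasing $r_i$ by any positive amount, then $F(r')<\theta$.*

**Proof:** Define $u,w,\pi,d,h,\delta$ as before, and put $\eta_0=\ell_i-\frac23\theta$. For a fixed code $\ell'$, differentiation gives
$$
\frac{\partial\Phi}{\partial\rho}=\ell_i'\left(\tfrac32\ell_i'-\theta\right)-\Big(\ell_i'-\frac{D'}{R'}\Big)^2,
$$
so
$$
\Phi\text{ is nonincreasing in }\rho\quad\text{if }\ \ell_i'\le\tfrac23\theta. \tag{17}
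$$
If $\eta_0\le0$, the old code therefore has age at most $\theta$ at $r'$. It is not optimal there, since it gives equal lengths to unequal rates. This proves the lemma in this case.

Let $\eta_0>0$. By Lemma 1(a), $u>d>\eta_0$. Hence $\ell_1\le m<\ell_i$, and
$$
\pi=w(1-\delta),\qquad w\le1/(2+e^d).
$$
By (4), the hypothesis $\psi(\ell_i)\le0$ reads
$$
\tfrac32\ell_i\eta_0\le h^2. \tag{18}
$$
In particular, $h\ne0$. Since $b>0$, we have $\theta/3<z<\theta$, so $|h|<\eta_0+\theta/3$. Substituting in (18) gives $\eta_0^2/2+\theta\eta_0/3<\theta^2/9$. Thus $\eta_0<\theta/4<1/2$.

For $0<\eta\le\eta_0$, take $v_i=-\eta$ and $v_j=\eta+2.2\eta^2$, and leave the other lengths unchanged. To check the Kraft inequality, note that $-\ln(2-e^\eta)=\sum_{l\ge1}(e^\eta-1)^l/l$ has nonnegative Taylor coefficients. So $(-\ln(2-e^\eta)-\eta)/\eta^2$ is increasing, and it is below $2.19$ at $\eta=1/2$. Hence $e^{-v_i}+e^{-v_j}\le2$, and $\ell+v$ is a code.

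Put
$$
C=2.2u+3,\qquad\rho(\eta)=\frac{2\pi C\eta}{u-\eta/2},\qquad\zeta=\frac{\max\{|h-\eta|,\,|h-\eta/2|\}}{u-\eta/2}.
$$
We bound the three terms of (8) at $\rho=\rho(\eta)$.

- Since $0\le\sum_l\pi_lv_l=2.2\pi\eta^2\le\rho\eta/2$, the first term is at most $(2\pi C\eta\zeta)^2$.
- Since $\psi(\ell_i-\eta)\le-\eta(u-\eta/2)$, the second is at most $-2\pi C\eta^2$.
- Since $v_j\le2.1\eta$, the third is at most $\pi C\eta^2$.

Therefore $\Phi\le\pi C\eta^2(4\zeta^2\pi C-1)$. We show that $4\zeta^2\pi C<1$.

If $h>0$, then (18) and $h<\ell_i$ give $\eta<h<d$. Thus $\zeta\le\delta$, and
$$
4\zeta^2\pi C\le\frac{4\delta^2(1-\delta)(2.2u+3)}{2+e^d}\le\frac{2.2d+16/9}{2+e^d}<1.
$$
If $h<0$, then $z<\theta<\frac32\ell_i$ gives $|h|<\ell_i/2$ and $u<\frac52\ell_i$. By (18), $\eta<|h|/3$. Also, $u=3\ell_i+2|h|-\theta>5|h|$. Thus $\zeta<8/29$. Moreover, $\pi C<5.5\,\ell_ie^{-\ell_i}+1<3.1$, so again $4\zeta^2\pi C<1$.

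The values $\rho(\eta)$ cover $(0,\rho(\eta_0)]$. For larger $\rho$, keep the code with $\eta=\eta_0$ and apply (17). ∎

Lemma 5 combines the two preceding lemmas.

**Lemma 5.** *Let $f(t)$ be $F$ as a function of one coordinate $t$. Suppose that $0<t_-<t_0<t_+$ and $f(t_0)\le\min\{f(t_-),f(t_+)\}$. Then*

*(a) $k>1000$, the total rate at $t_+$ exceeds $1/\ln2$, and $f(t_0)<2$;*

*(b) exactly one of the other coordinates is at least $t_0$, and it exceeds $t_0$.*

**Proof:** The function $f$ has a local minimizer in $(t_-,t_+)$. Lemma 3 at that point gives the first two claims of (a).

For the third, define $f_\sigma$ from $F_\sigma$ in the same way. It is jointly continuous in $(\sigma,t)$, strictly increasing in $\sigma$, and at least $\sqrt{2\sigma/R}$. So there is a $\sigma\ge0$ with $\min_{[t_-,t_+]}f_\sigma=f(t_0)$. If $\sigma=0$, this minimum is attained at $t_0$. If $\sigma>0$, it is not attained at an endpoint, because $f_\sigma(t_\pm)>f(t_\pm)\ge f(t_0)$. In both cases, Lemma 3(a) gives $f(t_0)<2$.

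By (6), some other coordinate exceeds $t_0$. Suppose that the second largest of the other coordinates, $t_*$, satisfies $t_*\ge t_0$. By Lemma 3(b), $f$ has no local minimizer in $(0,t_*]$, so $t_+>t_*$. Since $f(t_0)\le f(t_-)$, it also follows that the minimum of $f$ on $[t_-,t_*]$ is attained at $t_*$. Thus $f'(t_*)\le0$ and $f(t_*)\le f(t_0)<2$. Lemma 4 now gives $f(t_+)<f(t_*)\le f(t_0)$, a contradiction. ∎

**Proof of Theorem 1:** Let $S$ be optimal. By (6), it contains a value of probability $p_1$. If $S$ has no interior element, it is one of $H_1,\dots,H_k$ up to ties.

Otherwise, let $i$ be interior, with $p_{i'}>p_i>p_{i''}$ and $i',i''\notin S$. By optimality, Lemma 5 applies with $(t_-,t_0,t_+)=(r_{i''},r_i,r_{i'})$. Every selection has total rate at most $\lambda/\ln2$. Hence part (a) gives $k>1000$, $\lambda>1$ and $\Delta^*<2/\ln2$.

By part (b), one selected value is more probable than $i$, and the remaining $k-2$ are strictly less probable. By part (b) again, none of these $k-2$ is interior. Each is less probable than $i'$, so none is more probable than any unselected value. Up to ties, they are the last $k-2$ values, and $S=G_i$. The existence of $i'$ and $i''$ gives $3\le i\le n-k+1$. ∎

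For each candidate, the optimal lengths solve the convex problem (3) and have the Lambert $W$ form found in [2]. Comparing the candidates gives the joint optimum.

The gain over the highest $k$ policy is unbounded. Let $n=2k-1$ and $p_1=1/2$. Give probability $\frac{1-\epsilon}{2(k-1)}$ to each of the next $k-1$ values, and $\frac\epsilon{2(k-1)}$ to each of the rest. By Lemma 1(a) and the entropy bound on $\mathbb E[L]$,
$$
\liminf_{\epsilon\to0}\Delta(H_k)\ge\tfrac32+\tfrac34\log_2(k-1).
$$
For $H_1$ with lengths $\log_2(q/p_j)$, both moments of $L$ tend to zero, so the age tends to $2/\lambda$. The ratio can thus be made arbitrarily large by increasing either $k$ or $\lambda$.

## V. Optimal Selection Under Selective Encoding with an Empty Symbol

In this section, the empty symbol has index $0$ and rate $r_0=\sum_{j\notin S}r_j$. Exchanging a selected value $i$ for an unselected one changes $r_i$ and keeps $r_i+r_0$ fixed.

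### A. When the Empty Symbol Does Not Reset the Age

Theorem 2 shows that no exceptional selections are needed under this policy. It also removes the separate search over $\ell_0$ used in [2].

**Theorem 2.** *If the empty symbol does not reset the age, the age is a strictly convex function of all $k+1$ lengths. For every pmf and every $\lambda>0$, each optimal selection is one of $H_1,\dots,H_k$, up to ties.*

**Proof:** Substituting (2) in (1) shows that the rescaled age is $D/R+B/(2D)$. Here the sums $D$ and $B$ include the index $0$, while $R$ does not. The Hessian computation in Lemma 1 is unchanged, which proves strict convexity.

Keep the notation of Section III, now with $\pi_0=r_0/R$ and
$$
m=\sum_{j\in S}\pi_j\ell_j,\qquad z=\frac DR=a+m+\pi_0\ell_0,\qquad b=\sum_{j\in S\cup\{0\}}\pi_ju_j.
$$
As before, $\theta\ge m+z/2$, so $c\le\frac32z-m$. A zero Kraft multiplier would make all lengths equal to $-c>0$, whereas equal lengths give $c=z-B/(2D)>0$. Hence (5) holds on $S\cup\{0\}$. Index $1$ denotes a most probable selected value, so $\ell_1\le m$.

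Fix $i\in S$, and put $\kappa=\ell_i-\ell_0$, $h=\kappa-z$ and $d=\ell_i-m$. Note that $h<d$. Identity (7) holds with the extra term $z^2r_0'$. When rate $\rho R$ is moved from $0$ to $i$, (8) therefore becomes
$$
\begin{aligned}
\Phi={}&\frac{\big(\rho(h+v_i-v_0)+\sum_j\pi_jv_j\big)^2}{1+\rho}+\rho\big(\psi(\ell_i+v_i)-\psi(\ell_0+v_0)-z^2\big)\\
&+\sum_j\pi_j\Big(u_jv_j+\frac{v_j^2}2\Big).
\end{aligned} \tag{19}
$$
The derivative of the optimized age in $\rho$ has the sign of
$$
\Gamma=\tfrac12(u_i^2-u_0^2)-z^2=\kappa\left(u_i-\tfrac\kappa2\right)-z^2.
$$
If $\Gamma\ge0$, then $\kappa>0$ and
$$
2z-\kappa\le z^2/\kappa\le u_i-\kappa/2\le d+\tfrac32z-\kappa/2.
$$
Thus $-2d\le h<d$, and in particular $d>0$. The optimized age is therefore strictly decreasing in a largest selected rate, so an optimal selection contains a value of probability $p_1$.

It remains to exclude a local minimum in $\rho$, since this excludes interior elements. At such a minimum, $\Gamma=0$. Use the code (10) with $v_i=-1$, $v_0=e^{-\kappa}$ and all other $v_j=0$. Expanding (19) gives (11) with $u_i$ replaced by $u_i+e^{-\kappa}u_0$. Hence (9) holds with $\xi=h/(u_i+e^{-\kappa}u_0)$.

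Put $\nu=\pi_0e^{-\kappa}$. By (5), $\nu=\pi_iu_i/u_0>\pi_i$. So $\mu=\nu-\pi_i>0$ and $V\le\mu+2\pi_i(1+u_i)$. Since $|\xi|u_i\le|h|$, (9) gives
$$
1\le\mu(4\xi+2\xi^2)+4\pi_i\big(\xi^2+|\xi h|\big). \tag{20}
$$
From $u_i^2=u_0^2+2z^2$ we have $u_i/\sqrt2\le u_0+z\le\sqrt{3/2}\,u_i$. As $h=u_i-u_0-z$, it follows that $-1/4<\xi<0.3$.

If $h\le0$, the first term of (20) is nonpositive. By (5), $\pi_i\le\pi_i/\pi_1\le w_i/w_1\le e^{-d}$. The second term is then at most $e^{-d}(1/4+2d)\le1/4+2/e<1$.

If $h>0$, we use $e^{-m}\le w_1\le1-w_0\le\ell_0$ to get
$$
\nu=\pi_0e^{-h-z}\le e^{-h}\,\pi_0\ell_0e^{-\pi_0\ell_0}\le e^{-1-h}.
$$
The right side of (20) is then at most $e^{-1-h}(1.74+1.2h)<1$. Both cases contradict (20). ∎

### B. When the Empty Symbol Resets the Age

Here a first order argument suffices.

**Theorem 3.** *If the empty symbol resets the age, then for every pmf and every $\lambda>0$, each optimal selection is one of $H_0,\dots,H_k$, up to ties.*

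**Proof:** The rescaled optimal age is $F$ evaluated at the $k+1$ rates $(r_j)_{j\in S\cup\{0\}}$. By Lemma 1, its derivative in $r_i$ with $r_i+r_0$ fixed is $(u_i^2-u_0^2)/(2D)$, which has the sign of $r_0-r_i$. The age thus increases strictly up to $r_i=r_0$ and decreases strictly afterwards. Hence an optimal selection has no interior element. ∎

## VI. On the Minimality of the Candidate List

We return to the policy of Section II-A. Theorem 4 shows that the exceptional selections in Theorem 1 do occur.

**Theorem 4.** *(a) For $2\le k<n$ and $1\le j\le k$, there are a pmf and an arrival rate for which $H_j$ is the unique optimal selection.*

*(b) There is an absolute constant $k_0$ such that, for $k\ge k_0$, $n\ge k+2$ and $3\le i\le n-k+1$, there are a pmf and an arrival rate for which $G_i$ is the unique optimal selection.*

**Proof:** Any $n$ positive rates determine a pmf and an arrival rate, so we specify the rates.

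(a) The code with all lengths $\ln k$ shows that $a<F\le a+\frac32\ln k$. Let $r_1=\dots=r_j=\epsilon$, and let the other rates be distinct with sum $\epsilon'\le\epsilon/2$. A selection that omits one of the first $j$ values has $R\le(j-\frac12)\epsilon$. So for small $\epsilon$, every optimal selection contains $\{1,\dots,j\}$. For small $\epsilon$ we also have $b>2a-\theta\ge1$.

Fix such an $\epsilon$. Consider vectors with $j$ coordinates equal to $\epsilon$ and the others summing to at most $\epsilon'$. On these vectors, $z$ and $c$ are bounded independently of $\epsilon'$. By (5), each small coordinate $l$ satisfies $e^{-\ell_l}/(\ell_l+c)\le\epsilon'/\epsilon$. Hence $\ell_l\to\infty$ uniformly as $\epsilon'\to0$, and eventually $\psi(\ell_l)>0$. Then $F$ is strictly increasing in each small coordinate, and $H_j$ is the unique optimum.

(b) We construct a strict local minimizer and then place several values near it.

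*Step 1: two values with $\sigma>0$.* Let $(w_1,w_2)=(2/3,1/3)$, $\ell_j=-\ln w_j$, $c=-0.3$ and $u_j=\ell_j+c$. Define in turn
$$
b=\Big(\frac{w_1}{u_1}+\frac{w_2}{u_2}\Big)^{-1}\approx0.1484,\qquad\pi_j=\frac{bw_j}{u_j},\qquad(\pi_1,\pi_2)\approx(0.9381,\,0.0619),
$$
$$
m=b-c\approx0.4484,\qquad z=\sqrt{\ell_2^2/2+c\ell_2}\approx0.5233,\qquad a=z-m\approx0.0749,
$$
$$
r_j=\frac{\pi_j}a,\qquad\sigma=\frac{2z(z-c)-\pi_1\ell_1^2-\pi_2\ell_2^2}a\approx8.44.
$$
Then $D/R=z$, $J_\sigma(r,\ell)=2z-c$, and (5) holds. By convexity, $\ell$ is the optimal code. Also, $\psi(\ell_2)=0$.

For $v=(1/2,-1)$ we have $\xi\approx0.720$ and $\mu\approx0.407$. Thus $4\xi\mu>1$, and the quadratic form in (11) is positive definite. With two coordinates, every code with Kraft equality has the form (10). By Lemma 1(c), the optimal code after a small change $\rho$ has $\epsilon=O(\rho)$. Hence $r_2$ is a strict local minimizer of $g(t)=F_\sigma(r_1,t)$. Fix $0<t_-<r_2<t_+<r_1$ with $g(r_2)<\min\{g(t_-),g(t_+)\}$.

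*Step 2: replacing $\sigma$ by rare values.* Let $N=k-2$ and $s_N=\sigma/(N\ln^2N)$. Let $g_N(t)=F(r_1,t,s_N,\dots,s_N)$, with $N$ copies of $s_N$. We claim that $g_N(t)\to g(t)$ for each $t>0$.

For the upper bound, fix $0<\tau<1$. Add $-\ln(1-\tau)$ to both optimal lengths for $g(t)$, and give length $\ln(N/\tau)$ to each rare value. The contributions of the rare values to $R$, $D$ and $B$ tend to $0$, $0$ and $\sigma$. Letting $\tau\to0$ afterwards gives $\limsup g_N(t)\le g(t)$.

For the lower bound, take the optimal codes for $g_N(t)$. Their ages are bounded, so $D$ and $B$ are bounded. The rare values have total rate $Ns_N\to0$. By the Cauchy–Schwarz inequality, they contribute at most $\sqrt{Ns_NB}\to0$ to $D$. Their mean length is at least $\ln N$, so they contribute at least $\sigma$ to $B$. Thus $\liminf g_N(t)\ge g(t)$.

Choose $k_0$ such that, for $k\ge k_0$, we have $s_N<t_-$ and $g_N(r_2)<\min\{g_N(t_-),g_N(t_+)\}$. Then $g_N$ has a local minimizer $t^*\in(t_-,t_+)$. It is strict, because $g_N$ is analytic and not constant.

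*Step 3: the source.* From now on, $\theta,c,\psi,\ell$ and $\beta=bR$ refer to the optimum for $(r_1,t^*,s_N,\dots,s_N)$. Define the continuous function
$$
\phi(t)=\min_{x\in\mathbb R}\{t\psi(x)+\beta e^{-x}\},\qquad t>0.
$$
By (5), the minimizer at each coordinate of this rate vector is the corresponding optimal length. Since $\psi(\ell_2)=0$, the choice $x=\ell_2$ gives $\phi(t)\le\phi(t^*)$. The inequality is strict for $t\ne t^*$, where $\ell_2$ is not stationary. Hence
$$
\gamma=\phi(t^*)-\max\{\phi(r_1),\phi(s_N)\}>0.
$$
By (7) and the Kraft inequality, every rate vector $r'$ and code $\ell'$ satisfy
$$
D'\big(J_0(r',\ell')-\theta\big)\ge c-\beta+\sum_j\phi(r_j'). \tag{21}
$$
The right side is zero at $(r_1,t^*,s_N,\dots,s_N)$.

Let the source have the rate $r_1$, then $n-k+1$ distinct middle rates, and then $N$ copies of $s_N$. Choose the middle rates so that $t^*$ is in position $i$. Take them close enough to $t^*$ that each other middle rate $t$ satisfies $g_N(t)>\theta$ and $\phi(t)>\phi(t^*)-\gamma/2$.

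Only $k-1$ values are not middle values, so every selection contains $l\ge1$ middle values. Among those with $l=1$, $G_i$ has rescaled age $\theta$ and all others have a larger age. A selection with $l\ge2$ omits $l-1$ of the other values. For it, the right side of (21) exceeds $(l-1)\gamma-l\gamma/2\ge0$. Hence $G_i$ is the unique optimum. ∎

## VII. Conclusions

We optimized the selection of $k$ out of $n$ values jointly with their real codeword lengths. When the unselected values are dropped, $n-1$ explicit candidates suffice, and for all sufficiently large $k$ each of them is needed. The $k$ head–tail candidates suffice if $k\le1000$, if $\lambda\le1$, or if $\Delta^*\ge2/\ln2$. With an empty symbol, head–tail candidates always suffice.

We did not optimize the constant $1000$, and our proof gives no explicit $k_0$, so the smallest $k$ that requires an exceptional selection remains unknown. Our results do not cover integer codeword lengths or the randomized policy of [2].

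## References

[1] S. K. Kaul, R. D. Yates, and M. Gruteser. Real-time status: How often should one update? In *IEEE Infocom*, 2012.

[2] M. Bastopcu, B. Buyukates, and S. Ulukus. Selective encoding policies for maximizing information freshness. arXiv:2004.06091, April 2020.

[3] M. Bastopcu, B. Buyukates, and S. Ulukus. Optimal selective encoding for timely updates. In *CISS*, 2020.

[4] B. Buyukates, M. Bastopcu, and S. Ulukus. Optimal selective encoding for timely updates with empty symbol. In *IEEE ISIT*, 2020.

[5] P. Mayekar, P. Parag, and H. Tyagi. Optimal source codes for timely updates. *IEEE Transactions on Information Theory*, 66(6):3714–3731, 2020.

[6] J. Zhong and R. D. Yates. Timeliness in lossless block coding. In *IEEE DCC*, 2016.

[7] J. Zhong, R. D. Yates, and E. Soljanin. Timely lossless source coding for randomly arriving symbols. In *IEEE ITW*, 2018.

[8] P. Agheli, N. Pappas, and M. Kountouris. Semantics-aware source coding in status update systems. arXiv:2203.08508, 2022.

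[9] P. Agheli, N. Pappas, and M. Kountouris. Semantic filtering and source coding in distributed wireless monitoring systems. arXiv:2305.11549, 2023.

[10] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.

[11] A. K. Chakravarty, J. B. Orlin, and U. G. Rothblum. Consecutive optimizers for a partitioning problem with applications to optimal inventory groupings for joint replenishment. *Operations Research*, 33(4):820–834, 1985.

[12] J. M. Danskin. *The Theory of Max-Min and Its Application to Weapons Allocation Problems*. Springer, 1967.
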